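# Design conditions and exact minimax constants for derivative estimation in convolution regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The derivatives of a function $f$ with known compact support in $\mathbb R^d$ are estimated, over a Sobolev ball, from noisy values of $f\star g$ at random points. The design density is bounded and unknown, and the noise has finite variance. The Fourier transform of the known kernel $g$ is $O(|\omega|^{-\delta})$ with $\delta>d/2$, and it may vanish. Up to arbitrarily small margins around the support and the design region, we give necessary and sufficient conditions for stability of order $\delta$ and for the classical rate. In the stable case, we find the exact asymptotic minimax risk and attain it adaptively. For box-car and defocus kernels, the constant is determined by an integral of effective resistances.

**AMS 2000 subject classifications:** 62G08, 62G20, 45E10.

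**Keywords and phrases:** Deconvolution, Random design, Pinsker constant, Limit kernels, Adaptive estimation.

## 1. Introduction

We observe $n$ i.i.d. pairs $(Y_1,X_1),\dots,(Y_n,X_n)$ with

$$Y_v=(f\star g)(X_v)+\xi_v,\qquad v=1,\dots,n.\tag{1.1}$$

The unknown real function $f$ vanishes outside a known compact set $S\subset\mathbb R^d$, which has positive measure and a boundary of measure zero. The $X_v$ have a bounded density $h$ on $\mathbb R^d$. The $\xi_v$ are centered, have variance $\sigma^2>0$ and are independent of the $X_v$. The kernel $g$ is real, integrable and known, and

$$|\mathcal Fg(\omega)|\le C_1\langle\omega\rangle^{-\delta}\quad\text{for some }\delta>d/2,\tag{1.2}$$

where $\mathcal Fg(\omega)=\int g(x)e^{-i\omega\cdot x}dx$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. These conditions are in force in the whole paper. The target is the array $f^{(m)}$ of derivatives of order $m\ge0$. When $f^{(m)}$ has smoothness $s$, the classical deconvolution rate for the mean integrated squared error is $n^{-\alpha}$, where

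$$\alpha=\frac{2s}{2s+\beta},\qquad\beta=2m+2\delta+d.$$

For $d=1$, Chesneau and Kachour (2014) derive this rate for a wavelet estimator when $h$ is known, and a weaker bound when $h$ is estimated. In place of (1.2), they assume $|\mathcal Fg(\omega)|\ge c\langle\omega\rangle^{-\delta}$ (their condition (K2)) and $\inf_{\mathbb R}h>0$ (their condition (K3)). No probability density satisfies (K3), and (K2) excludes the box-car and the blur of an out-of-focus lens. So the underlying questions remain. For which kernels and designs does the classical rate hold? How does the risk depend on the design? Does it matter that $h$ is unknown?

Rates or limit laws for deconvolution with random or irregular designs are studied by Hildebrandt *et al.* (2013), Pensky (2013) and Benhaddou (2026). Zeros of $\mathcal Fg$ are treated by Johnstone and Raimondo (2004) in the periodic model, and by Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021) in measurement error models. Pathak *et al.* (2024) give a variational formula, up to constants, for random linear observations over ellipsoids. Exact constants go back to Pinsker (1980). They are known for direct regression with random design (Efromovich and Pinsker, 1996) and for diagonal inverse problems (Cavalier and Tsybakov, 2002). Model (1.1) is not diagonal in the Fourier basis, because neither the support constraint nor the design commutes with convolution.

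We first characterize the stable designs, that is, those satisfying the inequality that (K2) and (K3) would provide. Up to arbitrarily small margins, a design is stable if and only if $f$ is identifiable for every high-frequency limit of the kernel (Theorem 3.1). With the same margins, the classical rate is equivalent to an averaged form of stability (Theorem 3.2).

For every stable design, we then obtain the exact asymptotic minimax risk. It is attained by an estimator that uses neither $h$, nor $\sigma$, nor the smoothness of $f$ (Theorem 3.3).

Finally, we compute the constant when $\mathcal Fg$ is asymptotically a finite sum of oscillating terms (Theorem 3.4). For box-car and defocus kernels, the criterion becomes geometric (Theorem 3.5). For example, let $S$ be convex, and let $h$ be continuous and positive except on one ball inside $S$. If this hole is smaller than the blur, the classical rate holds. If it is larger, no polynomial rate is possible.

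Section 2 introduces our tools and Section 3 states the results. The proofs are in Section 4, with two general lemmas deferred to the Appendix.

## 2. Preliminaries

### 2.1. Sobolev balls

Write $\bar d\omega=(2\pi)^{-d}d\omega$ and $e_\omega(x)=e^{i\omega\cdot x}$, and set

$$|u|_t^2=\int|\omega|^{2t}|\mathcal Fu|^2\bar d\omega,\qquad\|u\|_{-\delta}^2=\int\langle\omega\rangle^{-2\delta}|\mathcal Fu|^2\bar d\omega,\qquad\|u\|_h^2=\int|u|^2h.$$

The space $\mathbb L^2(S)$ consists of the complex square integrable functions that vanish outside $S$. On it, the Poincaré inequality $\|u\|_2\le C|u|_t$ holds for each $t\ge0$. The interior of a set $A$ is $A^\circ$, and its open $r$-neighborhood is $A_r$.

For $s,M>0$, let $\mathcal B=\{f\in\mathbb L^2(S)\text{ real}:|f|_{s+m}\le M\}$. Note that $\|f^{(m)}\|_2=|f|_m$. The minimax risk is

$$\mathcal R_n=\inf_{\hat f^{(m)}}\ \sup\ \mathbb E\|\hat f^{(m)}-f^{(m)}\|_2^2,$$

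where the supremum is over $f\in\mathcal B$ and all centered noise laws of variance $\sigma^2$. All our lower bounds hold for Gaussian noise and known $h$.

### 2.2. The variance function

Define

$$V(\omega)=\sup\{|\mathcal Fu(\omega)|^2:u\in\mathbb L^2(S),\ \|u\star g\|_h\le1\}\in(0,\infty].$$

Under Gaussian noise, $\sigma^2V(\omega)/n$ is the Cramér–Rao bound for $\mathcal Ff(\omega)$. With $w_N(\omega)=(1-(|\omega|/N)^s)_+$, put

$$r_n(V)=\inf_{N>0}\Big\{M^2N^{-2s}+\frac{\sigma^2}n\int w_N^2|\omega|^{2m}V\,\bar d\omega\Big\}.$$

If $V\asymp\langle\omega\rangle^{2\delta}$, then $r_n(V)\asymp n^{-\alpha}$, and the infimum is attained at some $N\asymp n^{1/(2s+\beta)}$.

### 2.3. Limit kernels

Let $g_\omega=\langle\omega\rangle^\delta e_{-\omega}g$. By (1.2) and Peetre's inequality $\langle\omega+\eta\rangle\le\sqrt2\langle\omega\rangle\langle\eta\rangle$,

$$|\mathcal Fg_\omega(\eta)|\le C_1\big(\langle\omega\rangle/\langle\omega+\eta\rangle\big)^\delta\le C\langle\eta\rangle^\delta.\tag{2.1}$$

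Hence every sequence with $|\omega_k|\to\infty$ has a subsequence along which $g_{\omega_k}$ converges to a tempered distribution $\gamma$, and $\|\mathcal F\gamma\|_\infty\le C_1$. We call such a $\gamma$ a *limit kernel*.

Let $\Omega$ be open and $K$ compact, both nonempty. A *ghost* for $(\Omega,K)$ is a nonzero $u\in C_c^\infty(\Omega)$ such that $u\star\gamma$ vanishes near $K$ for some limit kernel $\gamma$. A pair $(S,h)$ is *admissible* for $(\Omega,K)$ if $S\subset\Omega$ and $h$ is bounded away from zero on a neighborhood of $K$.

Testing an inequality on limits at infinity is an old idea. See the weak limits of Beurling (1989), the localizations of Hörmander (1983) and the limit operators of Rabinovich *et al.* (2004).

### 2.4. Ridge estimation

Given a subsample $I$ and $\mu>0$, the ridge estimator $\tilde f$ minimizes

$$\sum_{v\in I}\big(Y_v-(u\star g)(X_v)\big)^2+\mu\|u\|_2^2$$

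over real $u\in\mathbb L^2(S)$. It is well defined because (1.2) gives $g\in\mathbb L^2$.

## 3. Rates of convergence and exact constants

### 3.1. Assumptions

The following two assumptions are used only where stated.

**(H1)** (Stability.) There is $C_2$ such that $\|u\|_{-\delta}\le C_2\|u\star g\|_h$ for all $u\in\mathbb L^2(S)$.

**(H2)** As $|\omega|\to\infty$,

$$|\omega|^\delta\mathcal Fg(\omega)=\sum_{l=1}^LA_l(\omega/|\omega|)e^{-i\varphi_l(\omega)}+o(1).$$

Here the $A_l$ are continuous on the unit sphere. The $\varphi_l$ are real, positively homogeneous of degree one, and $C^1$ away from the origin.

Assumption (H1) is what Plancherel's identity would give under (K2) and (K3). Assumption (H2) covers Laplace, gamma and Matérn kernels, compactly supported piecewise polynomials on $\mathbb R$, and indicators of balls and annuli.

### 3.2. Conditions on the design

**Theorem 3.1.** *For any $(\Omega,K)$, the following are equivalent.*

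*(i) There is no ghost.*

*(ii) Every admissible pair satisfies (H1).*

*(iii) Every admissible pair satisfies $\sup_\omega\langle\omega\rangle^{-2\delta}V(\omega)<\infty$.*

Condition (i) involves only the high frequencies of $g$. Identifiability for $g$ itself is a consequence of it.

**Theorem 3.2.** *For any $(\Omega,K)$ and any $s$, $m$, $M$, $\sigma$, the following are equivalent.*

*(i) Every admissible pair satisfies $\mathcal R_n=O(n^{-\alpha})$.*

*(ii) Every admissible pair satisfies $\int_{|\omega|\le N}V\,d\omega=O(N^{2\delta+d})$ as $N\to\infty$.*

The criterion of Theorem 3.1 is easy to check in the next two cases.

**Corollary 3.1.** *(a) Suppose that $g$ has compact support and that*

$$\liminf_{|\omega|\to\infty}\ |\omega|^\delta\sup_{|\eta|\le1}|\mathcal Fg(\omega+\eta)|>0.$$

*If $h$ is bounded away from zero on $S+\operatorname{supp}g$, then (H1) holds.*

*(b) Suppose that $d=1$, that $\delta$ is an integer, and that $g^{(\delta)}$ is a finite combination of point masses at integers. Then $(\Omega,K)$ has a ghost if and only if $f\star g$ vanishes near $K$ for some nonzero $f\in C_c^\infty(\Omega)$.*

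Thus, for the splines in (b), identifiability with a margin already implies stability.

### 3.3. An adaptive estimator and the exact risk

Let $\ell=\lceil\ln n\rceil$, with $n$ large. Set aside $2\ell+1$ disjoint subsamples of size $\lfloor n/\ell^2\rfloor$. Let $\tilde f_1,\dots,\tilde f_{2\ell+1}$ be their ridge estimators, and let $\tilde f_0$ be the ridge estimator of the remaining observations. All use $\mu=\ell$.

For $0\le j\le\ell^2$, put $N_j=(1+1/\ell)^j$. Let $\Pi_0$ be the projection on the frequencies $|\omega|\le1$. For $j\ge1$, let $\Pi_j$ be the projection on $N_{j-1}<|\omega|\le N_j$. With $0/0=0$, define

$$\psi_j=\frac{\Pi_j\tilde f_0^{(m)}}{\|\Pi_j\tilde f_0^{(m)}\|_2},\qquad\hat c_j=\operatorname*{median}_{1\le k\le2\ell+1}\langle\Pi_j\tilde f_k^{(m)},\psi_j\rangle,\qquad\lambda_j=\frac{\ell^2N_j^{m+\delta}}{\sqrt n}.$$

The estimator is

$$\hat f^{(m)}=\sum_{j=0}^{\ell^2}\hat c_j\mathbf 1_{\{|\hat c_j|\ge\lambda_j\}}\psi_j.\tag{3.1}$$

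It combines hard thresholding with linear aggregation (Nemirovski, 2000) and the median device of Nemirovsky and Yudin (1983). Its construction uses only $g$, $\delta$, $S$ and $m$.

**Theorem 3.3.** *Suppose that (H1) holds. Then, for all $s,M,\sigma>0$,*

$$\mathcal R_n\sim r_n(V)\asymp n^{-\alpha},$$

*and the maximal risk of (3.1) is also equivalent to $r_n(V)$.*

Under (H1), an unknown design density therefore costs nothing, even in the constant. No smoothness of $h$ is needed.

### 3.4. The value of the constant

Under (H2), for a unit vector $\theta$, set $t_l(\theta)=\nabla\varphi_l(\theta)$ and

$$D_\theta u(y)=\sum_{l=1}^LA_l(\theta)\,u(y-t_l(\theta)).$$

Fix a bounded Borel version of $h$ and define

$$\varrho(x,\theta)=\sup\Big\{|u(x)|^2:\sum_{y\in\mathbb R^d}h(y)|D_\theta u(y)|^2\le1\Big\}.\tag{3.2}$$

The supremum is over the functions $u$ that vanish outside a finite subset of $S$. Put

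$$\mathcal I=\int_{\mathbb S^{d-1}}\int_S\varrho(x,\theta)\,dx\,d\theta\in(0,\infty],$$

where $d\theta$ is the surface measure (the counting measure if $d=1$). Finally, let

$$P(\mathcal I)=\frac{2s+\beta}\beta\,M^{2(1-\alpha)}\left(\frac{s\,\sigma^2\,\mathcal I}{(2\pi)^d(s+\beta)(2s+\beta)}\right)^\alpha.$$

**Theorem 3.4.** *Suppose that (H2) holds.*

*(a) For every bounded density $h$, $\liminf n^\alpha\mathcal R_n\ge P(\mathcal I)$. In particular, the classical rate requires $\mathcal I<\infty$.*

*(b) If (H1) also holds, then $\mathcal I<\infty$ and $n^\alpha\mathcal R_n\to P(\mathcal I)$.*

Suppose that $L=1$, that $\varphi_1=0$ and that $A_1$ has no zero. Then $\mathcal I=\int|A_1|^{-2}d\theta\int_S1/h$, which is the familiar dependence on the design. In general, $\varrho$ is the supremum over $u$ of $2\operatorname{Re}u(x)-\sum h|D_\theta u|^2$. Hence $\mathcal I$ is a convex criterion for choosing $h$.

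### 3.5. Box-car and defocus kernels

Consider

$$g(x)=(1-|x|^2)^\nu\mathbf 1_{\{|x|<1\}},\qquad\nu>-\tfrac12,\qquad\delta=\nu+\tfrac{d+1}2.\tag{3.3}$$

The choice $\nu=0$ gives the box-car for $d=1$ and the defocus blur for $d=2$. The choice $\nu=1$ gives the Epanechnikov kernel.

A *chain* is a progression $y,y+\theta,\dots,y+2k\theta$ with $|\theta|=1$ and $k\ge1$. Its *ends* are $y$ and $y+2k\theta$. Its *nodes* are the points $y+(2j-1)\theta$, $1\le j\le k$.

For $x\in S$, let $k_\pm$ be the least $k\ge1$ such that $x\pm2k\theta\notin S$, and set

$$R_\pm(x,\theta)=\sum_{j=1}^{k_\pm}\frac1{h(x\pm(2j-1)\theta)}\in(0,\infty].$$

**Theorem 3.5.** *The kernel (3.3) satisfies (1.2) and (H2), and*

$$\varrho=\frac1{c_g^2}\Big(\frac1{R_+}+\frac1{R_-}\Big)^{-1},\qquad c_g=2^\nu(2\pi)^{(d-1)/2}\Gamma(\nu+1).\tag{3.4}$$

*(a) Let $h$ be locally bounded away from zero on an open set $W$. If every chain with nodes in $S$ has an end in $W$, then (H1) holds and $n^\alpha\mathcal R_n\to P(\mathcal I)<\infty$.*

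*(b) If some chain has its nodes in $S^\circ$ and both ends outside $\operatorname{supp}h$, then $n^a\mathcal R_n\to\infty$ for every $a>0$.*

*(c) Let $d=1$, $\nu=0$, and let $S$ be an interval. If $h>0$ almost everywhere on $S+[-1,1]$, then $n^\alpha\mathcal R_n\to P(\mathcal I)\in(0,\infty]$. In this case, the classical rate holds if and only if $\mathcal I<\infty$.*

Up to the factor $c_g^{-2}$, (3.4) is the resistance between $x$ and the exterior of $S$ in a line of resistors with conductances $h$. For the link between resistance and variance on graphs, see Ghosh *et al.* (2008). The cancellation of singularities at antipodal points, which underlies (b), is known for spherical means (Quinto, 1993).

Here are three consequences.

- Let $S$ be convex and $h$ continuous. Suppose that the zeros of $h$ in $S+\operatorname{supp}g$ form a set $E\subset S^\circ$. If no two points of $E$ are at a distance in $\{2,4,\dots\}$, the classical rate holds. If two interior points of $E$ are at such a distance, no polynomial rate holds.
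- For the box-car, with $S=[0,2k]$ and $h$ uniform on $[-1,2k+1]$, we get $\mathcal I=\frac43k(k+1)(k+2)$.
- For the box-car on an interval, let $h$ be continuous on $S+[-1,1]$ with exactly two zeros there. Suppose that they lie in $S^\circ$, at an even distance from each other, and have orders $p$ and $q$. The classical rate holds if and only if $\min(p,q)<1$.

**Conclusion.** Under (1.2), the limit kernels determine the stable designs up to margins, and for these designs $V$ determines the exact risk. For designs on the border of the criterion we prove lower bounds, but matching upper bounds only under (H1) or in the setting of Theorem 3.5(c). Inhomogeneous Besov balls are not treated.

## 4. Proofs

Below, $c$ and $C$ are positive constants that may vary from line to line. We often use the identity

$$\langle\omega\rangle^\delta\,(e_\omega u)\star g=e_\omega\,(u\star g_\omega).\tag{4.1}$$

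If $u$ is supported in a fixed compact set, testing it against cut-off versions of $e_\omega$ and $xe_\omega$ gives

$$|\mathcal Fu(\omega)|+|\nabla\mathcal Fu(\omega)|\le C\langle\omega\rangle^\delta\|u\|_{-\delta}.\tag{4.2}$$

**Lemma 4.1.** *Suppose that $g_{\omega_k}\to\gamma$, where $(\omega_k)$ may be bounded.*

*(a) If $u\in C_c^\infty$, then $u\star g_{\omega_k}\to u\star\gamma$ pointwise and boundedly.*

*(b) Let the $u_k$ be supported in a fixed compact set, with $\|u_k\|_{-\delta}$ bounded. Along a subsequence, $u_k$ converges to a distribution $u$, $\mathcal Fu_k\to\mathcal Fu$ pointwise, and $u_k\star g_{\omega_k}\to u\star\gamma$ as distributions.*

**Proof.** By (2.1), $\langle\eta\rangle^{-\delta}\mathcal Fg_{\omega_k}$ converges weak-$*$ in $\mathbb L^\infty$. Fourier inversion gives (a).

For (b), take a weak limit $u$ in $H^{-\delta}$. By (4.2) and dominated convergence, $\langle\eta\rangle^\delta\mathcal F\phi\,\mathcal Fu_k$ converges in $\mathbb L^1$ for each test function $\phi$. Pairing this with the weak-$*$ convergent sequence gives the claim. $\square$

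**Proof of Theorem 3.1.** Inequality (4.2) shows that (ii) implies (iii).

Suppose that $u$ is a ghost, with $g_{\omega_k}\to\gamma$. Take for $S\subset\Omega$ a finite union of cubes containing $\operatorname{supp}u$. Take $h$ uniform on a neighborhood of $K$ where $u\star\gamma=0$. By (4.1) and Lemma 4.1(a), $\langle\omega_k\rangle^\delta\|(e_{\omega_k}u)\star g\|_h\to0$. For any $\eta$ with $\mathcal Fu(\eta)\ne0$, it follows that $\langle\omega_k\rangle^{-2\delta}V(\omega_k+\eta)\to\infty$. So (iii) implies (i).

Assume now (i). Let $S\subset\Omega$ be compact, and let $r>0$ satisfy $S_{3r}\subset\Omega$. Fix $\phi\in C_c^\infty(B(0,r))$ with $\int\phi=1$.

*Step 1: high frequencies.* For each $\tau>0$ there are $C_\tau$ and $N_*$ such that

$$|\mathcal Fu(0)|^2\le C_\tau\int_{K_{2r}}|u\star g_\omega|^2+\tau\|u\|_2^2\tag{4.3}$$

for all $u\in\mathbb L^2(\overline{S_r})$ and $|\omega|\ge N_*$.

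Indeed, otherwise there are $|\omega_k|\to\infty$ and $u_k$ such that $\|u_k\|_2=1$, $|\mathcal Fu_k(0)|^2\ge\tau$, and $u_k\star g_{\omega_k}\to0$ in $\mathbb L^2(K_{2r})$. Lemma 4.1(b) then gives $u$ and a limit kernel $\gamma$ with $\mathcal Fu(0)\ne0$ and $u\star\gamma=0$ on $K_{2r}$. So $u\star\phi$ is a ghost, which contradicts (i).

Let $f\in\mathbb L^2(S)$ and $F=f\star g$. Apply (4.3) to $u_\omega=(e_{-\omega}f)\star\phi$, multiply by $\langle\omega\rangle^{-2\delta}$, and integrate over $|\omega|\ge N_*$. We have $\mathcal Fu_\omega(0)=\mathcal Ff(\omega)$, and Peetre's inequality gives

$$\int\langle\omega\rangle^{-2\delta}\|u_\omega\|_2^2\,\bar d\omega\le C_\phi\|f\|_{-\delta}^2.$$

Moreover, $\langle\omega\rangle^{-\delta}u_\omega\star g_\omega=(e_{-\omega}F)\star\phi$. On $K_{2r}$, this function is unchanged if $F$ is replaced by $F\mathbf 1_{K_{3r}}$. Plancherel's identity therefore gives

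$$\int\langle\omega\rangle^{-2\delta}\Big(\int_{K_{2r}}|u_\omega\star g_\omega|^2\Big)\bar d\omega\le\|\phi\|_2^2\int_{K_{3r}}|F|^2.$$

With $\tau=1/(2C_\phi)$, we obtain

$$\|f\|_{-\delta}^2\le C\int_{K_{3r}}|f\star g|^2+2\int_{|\omega|<N_*}|\mathcal Ff|^2\,\bar d\omega.\tag{4.4}$$

*Step 2: identifiability.* We use a compactness–uniqueness argument, in the manner of Bardos *et al.* (1992). Suppose that $f_0\in\mathbb L^2$ is nonzero, has compact support in $\Omega$, and satisfies $f_0\star g=0$ near $K$.

The small translates of $f_0$ span an infinite-dimensional space. For suitable $S$ and $r$, (4.4) holds on this space with the first integral equal to zero. By (4.2) and the Arzelà–Ascoli theorem, the unit ball of this space for $\|\cdot\|_{-\delta}$ is then totally bounded. This is impossible, so no such $f_0$ exists.

*Step 3: all frequencies.* Suppose that (4.3) fails on $|\omega|\le N_*$ for every constant $C_\tau$. The argument of Step 1 then gives $\omega_0$ and $u\ne0$ with $u\star g_{\omega_0}=0$ on $K_{2r}$. By (4.1), $e_{\omega_0}u$ contradicts Step 2.

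Hence (4.3) and (4.4) hold with $N_*=0$. For an admissible $h$, choose $r$ such that $h\ge c$ on $K_{3r}$. This gives (H1). $\square$

**Proof of Corollary 3.1.** (a) The $g_\omega$ have a common compact support, so $g_{\omega_k}\to\gamma$ implies locally uniform convergence of the Fourier transforms. Every limit kernel is thus nonzero and supported in $\operatorname{supp}g$.

Take an open ball $\Omega\supset S$ and $K=\overline\Omega+\operatorname{supp}g$. A ghost would satisfy $\mathcal Fu\,\mathcal F\gamma=0$, which is impossible for two nonzero entire functions. Theorem 3.1 gives $\|f\|_{-\delta}\le C\|f\star g\|_2$ on $\mathbb L^2(S)$. Since $f\star g$ is supported in $S+\operatorname{supp}g$, (H1) follows.

(b) The function $\mathcal F(g^{(\delta)})$ is periodic. So each limit kernel is a nonzero multiple of $e_{-t}g^{(\delta)}$ for some real $t$. If $u$ is a ghost, then $f=(e_tu)^{(\delta)}$ is nonzero and $f\star g=0$ near $K$. The converse is Step 2 above. $\square$

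**Proof of Theorem 3.2.** Assume (ii). Apply Lemma A.1(b) to the whole sample, with $\mu=1$, $w=w_N$ and $N=n^{1/(2s+\beta)}$. Since $\|T_w\|^2\le\int w^2|\omega|^{2m}V\bar d\omega\le CN^\beta$, we get (i).

Assume (i), and let $(S,h)$ be admissible. Choose $r\le1$ such that $h\ge c$ on $K_{2r}$, and such that $\overline{S_r}$ lies in a finite union of cubes $S'\subset\Omega$. Let $h'$ be uniform on $K_r$. The pair $(S',h')$ is admissible, so its risk satisfies $\mathcal R_n'\le Cn^{-\alpha}$.

Let $\phi\in C_c^\infty(B(0,r))$ be a probability density, and put $\phi_N=N^d\phi(N\cdot)$. Then $|\mathcal F\phi|\ge1/2$ on the unit ball. By Young's inequality,

$$\|u\star\phi_N\star g\|_{h'}\le C_0\|u\star g\|_h,\qquad u\in\mathbb L^2(S),\ N\ge1.$$

In particular, $\|u\star g\|_h$ is a norm on $\mathbb L^2(S)$. Otherwise a nonzero smooth function would be indistinguishable from $0$ under $(S',h')$.

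Let $u_1,\dots,u_k$ be real and orthonormal for this norm. Put

$$U(N)=\int_{|\omega|\le N}\sum_l|\mathcal Fu_l|^2\,\bar d\omega,\qquad\Theta=\max_{N\ge1}\frac{U(N)}{N^{2\delta+d}}.$$

The maximum exists because $U$ is bounded and continuous. Let $N$ attain it. Then

$$\sum_l|u_l\star\phi_N|_{s+m}^2\le C\Theta N^{2s+\beta},\qquad\sum_l|u_l\star\phi_N|_m^2\ge c\,\Theta N^\beta.$$

The first bound follows by summing over dyadic shells. The second follows from $U(N/2)\le U(N)/2$ if $N\ge2$, and from the Poincaré inequality if $N<2$.

Suppose that $\Theta\ge1$, and take $n=\lceil A\Theta N^{2s+\beta}\rceil$. Apply Lemma A.2 to $(S',h')$ with one block, $b_1=1$, $B_1=\mathbb R^d$ and the functions $u_l\star\phi_N/C_0$. For a large constant $A$, Markov's inequality shows that the prior leaves the Sobolev ball with probability at most $60^{-2}$. Hence

$$\mathcal R_n'\ge\tfrac14\mathbb E|f|_m^2\ge c\,\Theta N^\beta/n\ge c(\Theta/n)^\alpha.$$

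So $\Theta$ is bounded independently of $u_1,\dots,u_k$. Now orthonormalize a real sequence with dense span in $\mathbb L^2(S)$. Then $\sum_{l\le k}|\mathcal Fu_l|^2$ increases to $V$, and (ii) follows by monotone convergence. $\square$

For the lower bounds we regularize $V$. For $\varepsilon>0$, let

$$Q_\varepsilon(u)=\|u\star g\|_h^2+\varepsilon\|u\|_{-\delta}^2,\qquad V_\varepsilon(\omega)=\sup_{u\in\mathbb L^2(S)}\frac{|\mathcal Fu(\omega)|^2}{Q_\varepsilon(u)}.$$

By (1.2), $Q_\varepsilon(u)\asymp\|u\|_{-\delta}^2$. Inequality (4.2) and the test functions $e_\omega u$, for a fixed $u\in C_c^\infty(S^\circ)$ with nonzero integral, give $V_\varepsilon\asymp\langle\omega\rangle^{2\delta}$. Under (H1),

$$V_\varepsilon\le V\le(1+C_2^2\varepsilon)V_\varepsilon.\tag{4.5}$$

For a distribution $\gamma$ with bounded Fourier transform, put

$$q(u)=\|u\star\gamma\|_h^2+\varepsilon\|u\|_2^2,\qquad V_\varepsilon^\gamma(\eta)=\sup_{u\in\mathbb L^2(S)}\frac{|\mathcal Fu(\eta)|^2}{q(u)}.$$

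**Lemma 4.2.** *(a) If $|\omega_k|\to\infty$ and $g_{\omega_k}\to\gamma$, then $\langle\omega_k\rangle^{-2\delta}V_\varepsilon(\omega_k+\eta)\to V_\varepsilon^\gamma(\eta)$ for every $\eta$.*

*(b) For each $\tau\in(0,1)$ there is a finite set $\mathcal U\subset C_c^\infty(S^\circ)\setminus\{0\}$ such that, for all large $|\omega|$,*

$$\max_{u\in\mathcal U}\frac{|\mathcal Fu(0)|^2}{Q_\varepsilon(e_\omega u)}\ge(1-\tau)V_\varepsilon(\omega).$$

**Proof.** (a) By (4.1), the sequence equals $\sup_u|\mathcal Fu(\eta)|^2/q_k(u)$, where

$$q_k(u)=\|u\star g_{\omega_k}\|_h^2+\varepsilon\int\frac{\langle\omega_k\rangle^{2\delta}}{\langle\omega_k+\zeta\rangle^{2\delta}}|\mathcal Fu(\zeta)|^2\,\bar d\zeta.$$

For $u\in C_c^\infty(S^\circ)$, Lemma 4.1(a) and dominated convergence give $q_k(u)\to q(u)$. These functions are dense in $\mathbb L^2(S)$, and $q$ is continuous there. So the lower limit is at least $V_\varepsilon^\gamma(\eta)$.

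Conversely, let $q_k(u_k)\le1$. Then $\|u_k\|_{-\delta}$ is bounded, by Peetre's inequality, and Lemma 4.1(b) gives a subsequential limit $u$. By (2.1), $u_k\star g_{\omega_k}$ is bounded in $\mathbb L^2$, so it converges weakly to $u\star\gamma$. Fatou's lemma and weak lower semicontinuity show that $u\in\mathbb L^2(S)$ and $q(u)\le1$. Since $\mathcal Fu_k(\eta)\to\mathcal Fu(\eta)$, the upper limit is at most $V_\varepsilon^\gamma(\eta)$.

(b) Let $(u_l)$ be a sequence in $C_c^\infty(S^\circ)\setminus\{0\}$ that is dense in $\mathbb L^2(S)$. If the claim fails, there are $|\omega_k|\ge k$ at which $\{u_1,\dots,u_k\}$ fails. Passing to a limit kernel gives $|\mathcal Fu_l(0)|^2/q(u_l)\le(1-\tau)V_\varepsilon^\gamma(0)$ for all $l$. This is impossible, since $0<V_\varepsilon^\gamma(0)<\infty$. $\square$

**Proposition 4.1.** *For every $\varepsilon>0$, $\liminf\mathcal R_n/r_n(V_\varepsilon)\ge1$. Neither (H1) nor (H2) is needed.*

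**Proof.** We adapt the Gaussian prior of Pinsker (1980). Define $N\asymp n^{1/(2s+\beta)}$ by

$$\frac{\sigma^2}n\int\big((N/|\omega|)^s-1\big)_+|\omega|^{2s+2m}V_\varepsilon\,\bar d\omega=M^2.\tag{4.6}$$

Then $M^2N^{-2s}=\frac{\sigma^2}n\int w_N(1-w_N)|\omega|^{2m}V_\varepsilon\bar d\omega$, so that

$$r_n(V_\varepsilon)\le\frac{\sigma^2}n\int w_N|\omega|^{2m}V_\varepsilon\,\bar d\omega\asymp N^{-2s}.\tag{4.7}$$

Fix a small $\tau>0$ and a large integer $J$. For $1\le j\le J-2$, set

$$B_j=\Big\{\frac{jN}J<|\omega|\le\frac{(j+1)N}J\Big\},\qquad b_j=\Big(1-\frac1J\Big)\Big(\Big(\frac J{j+1}\Big)^s-1\Big).$$

Take $\mathcal U$ from Lemma 4.2(b), and a real $\chi\in C_c^\infty(S^\circ)$ equal to one on the supports of its elements. Fix an open cube containing $S$. Let $\mathcal P_j$ be the space of trigonometric polynomials of this cube with frequencies in $B_j$, and let $\|p\|$ be the $\mathbb L^2$ norm on the cube. For a small $\tau'>0$, put

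$$E_j(p)=Q_\varepsilon(\chi p)+\tau'N^{-2\delta}\|p\|^2,\qquad V_{[j]}(\omega)=\sup_{p\in\mathcal P_j}\frac{|\mathcal F(\chi p)(\omega)|^2}{E_j(p)}.$$

Clearly $V_{[j]}\le V_\varepsilon$. The Cauchy–Schwarz inequality and the rapid decay of $\mathcal F\chi$ give, for every $a>0$,

$$V_{[j]}(\omega)\le C_aN^{2\delta}\big(1+\operatorname{dist}(\omega,B_j)\big)^{-a}.\tag{4.8}$$

Let $\omega\in B_j$ be at distance at least $\sqrt N$ from $\partial B_j$. Let $u\in\mathcal U$ attain the maximum in Lemma 4.2(b), and let $p$ be the projection of $e_\omega u$ on $\mathcal P_j$. Then $\|p\|\le\|u\|_2$, and $\|\chi p-e_\omega u\|_2=O(N^{-a})$ for all $a$. Also $Q_\varepsilon(e_\omega u)\ge cN^{-2\delta}$. Hence, if $\tau'$ is fixed small enough and $n$ is large,

$$V_{[j]}(\omega)\ge(1-2\tau)V_\varepsilon(\omega)\quad\text{for all such }\omega.\tag{4.9}$$

Both $\mathcal P_j$ and $E_j$ are invariant under conjugation. So $\mathcal P_j$ has a real $E_j$-orthonormal basis $(p_{jl})_l$, and $\sum_l|\mathcal F(\chi p_{jl})|^2=V_{[j]}$. We use the prior of Lemma A.2 with $\phi_{jl}=\chi p_{jl}$. By (4.6) and (4.8),

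$$\mathbb E|f|_{s+m}^2\le(1-1/J)M^2+O(1/N),\qquad\mathbb E|f|_m^2=O(N^{-2s}).$$

We also have $|\chi p|_{s+m}^2\le CN^{2s+2m+2\delta}E_j(p)$ on $\mathcal P_j$. So the Gaussian quadratic form $|f|_{s+m}^2$ has largest eigenvalue $O(N^{-d})$. Its variance is then $O(N^{-d})$, and $\mathbb P(f\notin\mathcal B)\to0$. Lemma A.2 and (4.9) give

$$\mathcal R_n\ge(1-2\tau)\frac{\sigma^2}n\sum_j\frac{b_j}{1+b_j}\int_{B_j}|\omega|^{2m}V_\varepsilon\,\bar d\omega-o(N^{-2s}).$$

In the variable $\omega/N$, the step function equal to $b_j/(1+b_j)$ on $B_j$ converges to $w_1$ in $\mathbb L^1$ as $J\to\infty$. Since $V_\varepsilon\asymp\langle\omega\rangle^{2\delta}$, the result follows from (4.7) on letting $n\to\infty$, and then $\tau\to0$ and $J\to\infty$. $\square$

**Proof of Theorem 3.3.** By (4.5), $V\asymp\langle\omega\rangle^{2\delta}$. Proposition 4.1 and (4.5), with $\varepsilon\to0$, give $\liminf\mathcal R_n/r_n(V)\ge1$.

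For the upper bound, let $c_j=\langle f^{(m)},\psi_j\rangle$. The nonzero $\psi_j$ are orthonormal, so the risk of (3.1) equals $\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\mathbb E\operatorname{dist}^2\big(f^{(m)},\operatorname{span}(\psi_j)\big),\qquad\Sigma_2=\sum_j\mathbb E\big(\hat c_j\mathbf 1_{\{|\hat c_j|\ge\lambda_j\}}-c_j\big)^2.$$

All the bounds below are uniform in $f\in\mathcal B$ and in the noise law.

*Upper bound for $\Sigma_1$.* Let $N$ attain $r_n(V)$. Since $\beta>2$, we have $N\le\sqrt n\le N_{\ell^2}$ for large $n$. On the frequency block of each $\Pi_j$, let $w$ be the supremum of $w_N$ over that block, and let $w=0$ elsewhere.

Then $w_N\le w\le1$, $w$ is supported in $|\omega|\le2N$, and $\sup|w-w_N|\to0$. In the notation of Lemma A.1, $T_w\tilde f_0$ lies in the span of the $\psi_j$. By (H1), $\|T_w\|^2\le CN^{2m+2\delta}$.

The sample size of $\tilde f_0$ is equivalent to $n$, and $\kappa\to1$. Lemma A.1(b) thus gives

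$$\Sigma_1^{1/2}\le(1+o(1))\,r_n(V)^{1/2}+C\big(\ell N^{\beta-d}/n\big)^{1/2}=(1+o(1))\,r_n(V)^{1/2}.$$

*Upper bound for $\Sigma_2$.* Condition on $\tilde f_0$. By (H1),

$$|\langle\Pi_ju^{(m)},\psi_j\rangle|\le CN_j^{m+\delta}\|u\star g\|_h,\qquad u\in\mathbb L^2(S).$$

By Lemma A.1(a), each of the $2\ell+1$ independent terms in the median estimates $c_j$ with mean squared error at most $C\lambda_j^2/\ell$. Let $\Delta_j=\hat c_j-c_j$. If $|\Delta_j|>t$, more than half of these terms deviate by more than $t$. Chebyshev's inequality and a union bound give

$$\mathbb P(|\Delta_j|>t)\le\big(C\lambda_j/(t\sqrt\ell)\big)^{2\ell+1}.$$

Hence $\sum_j\mathbb E\Delta_j^2\mathbf 1_{\{|\Delta_j|>\lambda_j/2\}}$ tends to zero faster than any power of $1/n$. Separating the cases $|\Delta_j|\le\lambda_j/2$ and $|\Delta_j|>\lambda_j/2$ shows that

$$\big(\hat c_j\mathbf 1_{\{|\hat c_j|\ge\lambda_j\}}-c_j\big)^2\le\tfrac94\min(c_j^2,\lambda_j^2)+9\Delta_j^2\mathbf 1_{\{|\Delta_j|>\lambda_j/2\}}.$$

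Since $c_j^2\le CN_j^{-2s}$, we conclude that

$$\Sigma_2\le C\ell^2(\ell^4/n)^{2s/(2s+\beta-d)}=o(n^{-\alpha}).\qquad\square$$

**Proof of Theorem 3.4.** Suppose that $|\omega_k|\to\infty$, that $\omega_k/|\omega_k|\to\theta$, and that $e^{-i\varphi_l(\omega_k)}\to z_l$ for each $l$. Then $\varphi_l(\omega_k+\eta)-\varphi_l(\omega_k)\to t_l(\theta)\cdot\eta$. By (H2), $g_{\omega_k}$ converges to the kernel $\gamma_{\theta,z}$ defined by

$$(u\star\gamma_{\theta,z})(y)=\sum_lz_lA_l(\theta)\,u(y-t_l(\theta)).\tag{4.10}$$

Every limit kernel has this form.

Define $\varrho_\varepsilon$ by adding $\varepsilon\sum_y|u(y)|^2$ to the sum in (3.2). Put $J_\varepsilon(\theta)=\int_S\varrho_\varepsilon(x,\theta)dx$ and $\mathcal I_\varepsilon=\int J_\varepsilon\,d\theta$. As $\varepsilon\downarrow0$, we have $\varrho_\varepsilon\uparrow\varrho$ and $\mathcal I_\varepsilon\uparrow\mathcal I$.

*Step 1: a mean value.* The computation is that of the trace of an almost periodic operator (Shubin, 1979). Fix $\theta$. The formula

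$$H=\mathbf 1_SD_\theta^*\,h\,D_\theta\mathbf 1_S+\varepsilon$$

defines an operator on $\mathbb L^2(S)$, and also one on $\ell^2(S)$ with the counting measure. Both are self-adjoint, with spectrum in an interval $[\varepsilon,C]$ that does not depend on $\theta$. We have $\varrho_\varepsilon(x,\theta)=\langle H^{-1}\mathbf 1_{\{x\}},\mathbf 1_{\{x\}}\rangle_{\ell^2(S)}$. Set

$$\Psi_\theta(\omega)=\langle H^{-1}e_\omega,e_\omega\rangle_{\mathbb L^2(S)}.$$

Let $p$ be a polynomial with $|p(t)-1/t|\le\tau$ on $[\varepsilon,C]$. On both spaces,

$$p(H)u(x)=\sum_tb_t(x)u(x-t).$$

The sum runs over finitely many distinct vectors $t$. Each $b_t$ is bounded, Borel, and zero unless $x$ and $x-t$ lie in $S$. Therefore

$$\sup_{x\in S}|\varrho_\varepsilon(x,\theta)-b_0(x)|\le\tau,\qquad\sup_\omega\Big|\Psi_\theta(\omega)-\sum_te^{-i\omega\cdot t}\int b_t\Big|\le\tau|S|.$$

The coefficient $b_0$ is Borel in $(x,\theta)$, so $\varrho_\varepsilon$ is Borel too. Since $\tau$ is arbitrary, the average of $\Psi_\theta$ over a ball of radius $R$ tends to $J_\varepsilon(\theta)$ as $R\to\infty$, uniformly in the center.

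*Step 2: averages of $V_\varepsilon$.* Let $U=\langle\cdot\rangle^{-2\delta}V_\varepsilon$, which is bounded. By Euler's identity, $\varphi_l(r\theta)=r\theta\cdot t_l(\theta)$. For $z_l=e^{-i\varphi_l(r\theta)}$, the substitution $u\mapsto e_{r\theta}u$ therefore gives

$$V_\varepsilon^{\gamma_{\theta,z}}(\eta)=\Psi_\theta(r\theta+\eta).$$

The left side is continuous in $z$. Applying Lemma 4.2(a) along subsequences on which $z$ converges, we get $U(r\theta+\eta)-\Psi_\theta(r\theta+\eta)\to0$ as $r\to\infty$, for each $\eta$.

Let $U_R(\omega)$ be the average of $U$ over $B(\omega,R)$. By Step 1, for every $\theta$,

$$\lim_{R\to\infty}\limsup_{r\to\infty}|U_R(r\theta)-J_\varepsilon(\theta)|=0.$$

Let $\Phi$ be continuous with compact support. For fixed $R$, uniform continuity gives $\int\Phi(\omega)(U-U_R)(N\omega)d\omega\to0$ as $N\to\infty$. All the functions involved are bounded, so Fatou's lemma and dominated convergence yield

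$$\int\Phi(\omega)U(N\omega)\,d\omega\to\int\Phi(\omega)J_\varepsilon(\omega/|\omega|)\,d\omega.$$

Taking $\Phi=w_1^2|\omega|^{2m+2\delta}$ and using polar coordinates, we obtain

$$\int w_N^2|\omega|^{2m}V_\varepsilon\,\bar d\omega\sim\frac{2s^2\,\mathcal I_\varepsilon\,N^\beta}{(2\pi)^d\beta(s+\beta)(2s+\beta)}.\tag{4.11}$$

Minimizing over $N$ gives $n^\alpha r_n(V_\varepsilon)\to P(\mathcal I_\varepsilon)$. Proposition 4.1, with $\varepsilon\to0$, proves (a).

Under (H1), (4.5) shows that $\mathcal I<\infty$ and that $n^\alpha r_n(V)\to P(\mathcal I)$. Theorem 3.3 then proves (b). $\square$

**Proof of Theorem 3.5.** In terms of the Bessel function of order $\nu+d/2$,

$$\mathcal Fg(\omega)=\pi^{d/2}\Gamma(\nu+1)(2/|\omega|)^{\nu+d/2}J_{\nu+d/2}(|\omega|).$$

Splitting it into Hankel functions (Watson, 1944, Chapter VII) gives, for large $|\omega|$,

$$\mathcal Fg(\omega)=A(|\omega|)e^{-i|\omega|}+\overline{A(|\omega|)}e^{i|\omega|}.$$

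Here $A^{(j)}(t)=O(t^{-\delta-j})$ for all $j$, and $t^\delta A(t)$ tends to a constant of modulus $c_g$. So (1.2) and (H2) hold, with shifts $\pm\theta$.

Let $U_j$ be $u(x+2j\theta)$ multiplied by the $j$-th power of a suitable unimodular constant. Then $|D_\theta u(x+(2j-1)\theta)|=c_g|U_j-U_{j-1}|$, and $U_{k_+}=U_{-k_-}=0$. By the Cauchy–Schwarz inequality on each side of $x$, the least value of the sum in (3.2) subject to $U_0=1$ is $c_g^2(1/R_++1/R_-)$. This proves (3.4).

(a) There are an open set $\Omega\supset S$ and a compact set $K\subset W$ such that every chain with nodes in $\Omega$ has an end in $K$. Otherwise, shrink $\Omega$ to $S$ and let $K$ exhaust $W$. The offending chains stay bounded, and a limit of them has its nodes in $S$ and no end in $W$.

Suppose that $u$ is a ghost for $(\Omega,K)$, with limit kernel $\gamma_{\theta,z}$, and let $u(x)\ne0$. Take the maximal run of consecutive points $x+2j\theta$ that contains $x$ and on which $u\ne0$. These points are the nodes of a chain. At each of its ends, exactly one of the two terms in (4.10) is nonzero. So neither end lies in $K$, which is a contradiction. Theorems 3.1 and 3.4 now give (a).

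(b) Let the chain be $y,\dots,y+2k\theta$. Take a small $r>0$ and a nonzero $\phi\in C_c^\infty(B(\theta,r))$. With $\zeta=-A(|\omega|)/\overline{A(|\omega|)}$, define $u_N$ by

$$\mathcal Fu_N=N^{-d/2}\phi(\omega/N)e^{-iy\cdot\omega}\sum_{j=1}^k\zeta^{j-1}e^{-i(2j-1)|\omega|}.$$

After multiplication by $\mathcal Fg$, the sum telescopes:

$$\mathcal F(u_N\star g)=N^{-d/2}\phi(\omega/N)e^{-iy\cdot\omega}\,\overline{A(|\omega|)}\,\big(1-\zeta^ke^{-2ik|\omega|}\big).$$

Consider a term containing $e^{-ip|\omega|}$, with $0\le p\le2k$. In its inverse transform, the phase has gradient $x-y-p\omega/|\omega|$. Outside $B(y+p\theta,8kr)$, this gradient has modulus at least $|x-y-p\theta|/2$. Repeated integration by parts shows that the term and all its derivatives are $O(N^{-a}\langle x\rangle^{-a})$ there, for every $a$.

Choose $r$ so that the closed balls around the nodes are disjoint and lie in $S^\circ$, while those around the ends miss $\operatorname{supp}h$. Let $\chi\in C_c^\infty(S^\circ)$ be real and equal to one on the former balls. Put $f_N=cN^{-s-m}\chi\operatorname{Re}u_N$.

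The $k$ terms of $u_N$ are asymptotically orthogonal, and $u_N$ and $\overline{u_N}$ have disjoint spectra. So, for small $c$ and large $N$,

$$f_N\in\mathcal B,\qquad|f_N|_m\asymp N^{-s},\qquad\|f_N\star g\|_h=O(N^{-a})\ \text{ for all }a.$$

Take $N=n^\tau$ with any $\tau>0$. Under Gaussian noise, the Kullback divergence between the laws for $f_N$ and for $0$ tends to zero. Le Cam's two-point bound gives $\mathcal R_n\ge cn^{-2s\tau}$, which proves (b).

(c) By Theorem 3.4(a), we may assume $\mathcal I<\infty$, and only the upper bound remains. Normalize $u\in\mathbb L^2(S)$ by $\|u\star g\|_h\le1$, and let $\Phi(x)=\int_{-\infty}^xu$. Then

$$(u\star g)(y)=\Phi(y+1)-\Phi(y-1),\qquad\int u=\sum_j(u\star g)(y+2j).$$

For $y$ in a set of positive measure, $h\ge c$ at all the points $y+2j$ of $S+[-1,1]$. Hence $|\int u|\le C$.

Suppose first that $\int u=0$, so that $\Phi$ is supported in $S$. For $x\in[0,2)$, let $\vec\Phi(x)$ list the values of $\Phi$ on $(x+2\mathbb Z)\cap S$. Then

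$$\|u\star g\|_h^2=\int_0^2\langle H_x\vec\Phi(x),\vec\Phi(x)\rangle\,dx,$$

where the matrices $H_x$ have bounded size and are positive definite for almost every $x$. By (3.2), $\int_0^2\operatorname{tr}H_x^{-1}dx=\mathcal I/2$. The Cauchy–Schwarz inequality gives

$$|\mathcal Fu(\omega)|^2\le\omega^2\Psi(\omega),\qquad\Psi(\omega)=\int_0^2\langle H_x^{-1}\vec e_\omega(x),\vec e_\omega(x)\rangle\,dx.$$

The function $\Psi$ is a trigonometric polynomial with mean $\mathcal I/2$.

Split $\Phi=\Phi_1+\Phi_2$ according to whether $\operatorname{tr}H_x^{-1}\le R$ or not. Then $\|\Phi_1\|_2^2\le R$, and $\sup|\mathcal F\Phi_2|\to0$ as $R\to\infty$, uniformly in $u$. Since $\beta=2m+3$, it follows that $\|T_{w_N}u\|_2^2=o(N^\beta)$, uniformly in $u$.

A general $u$ differs from a function of integral zero by a bounded multiple of a fixed smooth function. Thus $\|T_{w_N}\|^2=o(N^\beta)$.

Complete $\mathbb L^2(S)$ for the norm $\|u\star g\|_h$. The functions of integral zero have a closure of codimension one. Decomposing $V$ along this subspace and its orthogonal complement gives

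$$\int w_N^2|\omega|^{2m}V\,\bar d\omega\le\int w_N^2|\omega|^{2m+2}\Psi\,\bar d\omega+\|T_{w_N}\|^2.$$

The right side is equivalent to that of (4.11), with $\mathcal I$ in place of $\mathcal I_\varepsilon$. For fixed $\mu$, Lemma A.1(b) gives $\limsup n^\alpha\mathcal R_n\le\kappa P(\mathcal I)$. Letting $\mu\to\infty$ completes the proof. $\square$

## Appendix

The first lemma rests on the exchangeability argument of Mourtada and Rosasco (2022). For a bounded function $w$ with bounded support, let $T_wu=\mathcal F^{-1}(w\,\mathcal F(u^{(m)}))$. Let $\|T_w\|$ be the supremum of $\|T_wu\|_2$ over $u\in\mathbb L^2(S)$ with $\|u\star g\|_h\le1$.

**Lemma A.1.** *Let $\tilde f$ be the ridge estimator based on $n'$ observations, and let $\kappa=(1+\|g\|_2^2/\mu)^2$.*

*(a) If $\psi\in\mathbb L^2(S)$ satisfies $|\langle u,\psi\rangle|^2\le A\|u\star g\|_h^2$ for all $u\in\mathbb L^2(S)$, then*

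$$\mathbb E|\langle\tilde f-f,\psi\rangle|^2\le\kappa(\sigma^2+\mu\|f\|_2^2)A/n'.$$

*(b) If $f\in\mathcal B$ and $w_N\le w\le1$, then*

$$\big(\mathbb E\|T_w\tilde f-f^{(m)}\|_2^2\big)^{1/2}\le\Big(\frac{M^2}{N^{2s}}+\frac{\kappa\sigma^2}{n'}\int w^2|\omega|^{2m}V\,\bar d\omega\Big)^{1/2}+\Big(\frac{\kappa\mu}{n'}\Big)^{1/2}\|f\|_2\|T_w\|.$$

**Proof.** Let $a_v=g(X_v-\cdot)\mathbf 1_S$ and $G=(\mu+\sum_va_v\otimes a_v)^{-1}$. Then

$$\tilde f-f=Z-\mu Gf,\qquad Z=G\sum_v\xi_va_v.$$

Add an independent design point $X_0$, and let $G'\preceq G$ be the corresponding inverse. The Sherman–Morrison identity reads $Ga_0=(1+\langle Ga_0,a_0\rangle)G'a_0$. By exchangeability, for any fixed $\psi\in\mathbb L^2(S)$,

$$\mathbb E\|(G\psi)\star g\|_h^2=\mathbb E|\langle G\psi,a_0\rangle|^2\le\frac\kappa{n'+1}\mathbb E\sum_{v=0}^{n'}|\langle G'\psi,a_v\rangle|^2\le\frac\kappa{n'}\mathbb E\langle G\psi,\psi\rangle.\tag{A.1}$$

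In case (a), $\langle G\psi,\psi\rangle^2\le A\|(G\psi)\star g\|_h^2$. With (A.1) and Jensen's inequality, this gives $\mathbb E\langle G\psi,\psi\rangle\le\kappa A/n'$. Given the design, $\langle Z,\psi\rangle$ is centered, with variance at most $\sigma^2\langle G\psi,\psi\rangle$. Also $|\langle\mu Gf,\psi\rangle|^2\le\mu\|f\|_2^2\langle G\psi,\psi\rangle$. This proves (a).

Taking $\psi=e_\omega\mathbf 1_S$ gives $\mathbb E|\mathcal FZ(\omega)|^2\le\kappa\sigma^2V(\omega)/n'$. Taking $\psi=f$ in (A.1) gives $\mathbb E\|(\mu Gf)\star g\|_h^2\le\kappa\mu\|f\|_2^2/n'$. Finally, $\|T_wf-f^{(m)}\|_2\le MN^{-s}$ and $Z$ is centered. Minkowski's inequality now proves (b). $\square$

**Lemma A.2.** *Let $\phi_{jl}\in\mathbb L^2(S)$ be finitely many real smooth functions such that $\|\sum_lx_l\phi_{jl}\star g\|_h^2\le\sum_lx_l^2$ for each $j$ and all real $x_l$. Let $b_j>0$, and let the $B_j$ be disjoint Borel sets. With independent standard normal variables $z_{jl}$, set*

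$$f=\sum_jf_j,\qquad f_j=\sigma\sqrt{b_j/n}\,\sum_lz_{jl}\phi_{jl}.$$

*Then*

$$\mathcal R_n\ge\sum_j\frac1{1+b_j}\int_{B_j}|\omega|^{2m}\,\mathbb E|\mathcal Ff_j|^2\,\bar d\omega-15\,\mathbb E|f|_m^2\ \mathbb P(f\notin\mathcal B)^{1/2}.$$

**Proof.** Take Gaussian noise. Given the data and the other blocks, $(z_{jl})_l$ has covariance $(I+b_j\Gamma_j)^{-1}$, where $\Gamma_j$ is the empirical Gram matrix of the $\phi_{jl}\star g$. We have $\mathbb E\Gamma_j\preceq I$. Since matrix inversion is operator convex, $\mathbb E(I+b_j\Gamma_j)^{-1}\succeq(1+b_j)^{-1}I$. Splitting the loss over the frequency sets $B_j$ shows that the first term is a lower bound for the Bayes risk.

Put $b=\mathbb E|f|_m^2$ and $p=\mathbb P(f\notin\mathcal B)$. We may assume $p>0$. Since $\mathbb E|f|_m^4\le3b^2$, the event

$$\mathcal E=\{f\in\mathcal B,\ |f|_m^2\le b/\sqrt p\}$$

fails with probability at most $4p$. Project any estimator on the $\mathbb L^2$ ball of squared radius $b/\sqrt p$. On $\mathcal E$, this does not increase the loss. The complement of $\mathcal E$ contributes at most

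$$\mathbb E\big[(2b/\sqrt p+2|f|_m^2)\mathbf 1_{\mathcal E^c}\big]\le(8+4\sqrt3)\,b\sqrt p\le15\,b\sqrt p.$$

So the Bayes risk is at most $\mathcal R_n+15\,b\sqrt p$. $\square$
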